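# Nearly Optimal Cutting Plane Methods for Variational Inequalities under Quasimonotonicity Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a variational inequality on a polytope in $R^n$ of diameter at most 1 that contains a known ball of radius $r_0$. The mapping is only assumed to be quasimonotone: it may be discontinuous, and the dual problem may have no solution. We show that $O(n\log^2(n/(r_0\epsilon)))$ evaluations and polynomially many arithmetic operations yield an $\epsilon$-solution in the sense of Goldstein. For small $\epsilon$, this number of evaluations is optimal among deterministic methods up to one logarithmic factor. For Lipschitz mappings, with accuracy measured by the gap function, we remove that factor.

**Keywords:** variational inequalities, cutting planes, quasimonotonicity, discontinuous mappings, oracle complexity

## 1. Introduction. Notation and definitions

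Marcotte and Zhu [9], extending the work of Goffin et al. [5], proved subsequential convergence of an analytic center cutting plane method under two hypotheses: the mapping is Lipschitz continuous, and the dual variational inequality has a solution. A quasimonotone mapping can violate the second hypothesis. They regarded their result as essentially best possible, on the ground that quasimonotonicity by itself provides no valid cut.

Dual solvability, now called the Minty condition, has remained the standard hypothesis. Projection methods for quasimonotone problems assume it [8, 14]. Under this condition, Anagnostides et al. [1] obtained a polynomial algorithm for Lipschitz mappings, and Soleymani et al. [12] treated set-valued mappings through their resolvents. When the condition fails, these two algorithms may return only a certificate of its failure. For monotone mappings, cutting plane methods need no continuity, because a weighted average of the iterates is an approximate dual solution [10]. That argument adds up monotonicity inequalities, and so does not apply to quasimonotone mappings.

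In this paper we remove both hypotheses at once, with a number of evaluations that is nearly linear in the dimension.

- Natural cuts never discard all solutions, provided that each is made at a point satisfying the earlier ones (Proposition 1).
- For an arbitrary quasimonotone mapping, a logarithmic number of cutting plane runs produces an $\epsilon$-solution as defined below (Theorem 1).
- For a Lipschitz quasimonotone mapping, a single run of the method of [9] suffices. If it does not reach the required accuracy, an exact solution can be computed from its cuts without another evaluation (Theorem 2). With volumetric centers, the number of evaluations is optimal among deterministic methods at high accuracy (Theorem 3).

Throughout, $B(x,r)$ is a closed Euclidean ball and $X=\{x:Ax\le b\}$ is a polytope. After a translation and a scaling, we assume that
$$\operatorname{diam}X\le 1,\qquad B(0,r_0)\subseteq X,$$
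so that $0<r_0\le 1/2$. We write $X_r=X\cap B(0,r)$ and note that $X_1=X$. Operations are counted in exact real arithmetic, with square roots allowed.

Let $F:X\to R^n$. The *primal* solution set $X_P^*$ consists of the zeros in $X$ of the gap function
$$g_P(x)=\max_{v\in X}\,\langle F(x),x-v\rangle .$$
The *dual* solution set $X_D^*$ consists of the points $x^*\in X$ such that $\langle F(x),x-x^*\rangle\ge0$ for all $x\in X$.

Set $u(x)=F(x)/\|F(x)\|$, with $u(x)=0$ if $F(x)=0$, and define the affine function
$$t_y(x)=\langle u(y),\,y-x\rangle .$$
The *natural cut* at $y$ is the inequality $t_y(x)\ge0$. The mapping $F$ is *quasimonotone* if
$$t_y(x)<0\ \Rightarrow\ t_x(y)\ge0\qquad\forall x,y\in X. \tag{1}$$

For discontinuous $F$, the gap function can be bounded away from zero. We therefore use Goldstein's notion of approximate stationarity [6], applied to the directions of $F$. A point $p\in X$ is an *$\epsilon$-solution* if
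$$\exists\, g\in\overline{\operatorname{conv}}\;u\big(X\cap B(p,\epsilon)\big):\qquad \langle g,v-p\rangle\ge-\epsilon\quad\forall v\in X. \tag{2}$$

This notion implies the usual ones in the regular cases. Indeed, for every $v\in X$ and $\epsilon'>\epsilon$, (2) gives $w\in X\cap B(p,\epsilon)$ with $\langle F(w),p-v\rangle\le\epsilon'\|F(w)\|$. Hence:

- if $F$ is $L$-Lipschitz and $\|F\|\le L$, then
$$g_P(p)\le 2L\epsilon; \tag{3}$$
- if $F$ is continuous, every cluster point of $\epsilon$-solutions, as $\epsilon\to0$, lies in $X_P^*$;
- if $F$ selects subgradients of an $L$-Lipschitz convex function $f$ on $R^n$, then $f(p)\le\min_Xf+3L\epsilon$.

The proofs use the Krasovskii regularization
$$U(z)=\bigcap_{s>0}\overline{\operatorname{conv}}\;u\big(X\cap B(z,s)\big).$$
Its graph is closed, and its values are nonempty convex subsets of $B(0,1)$. Let $C\subseteq X$ be nonempty, compact and convex. We call $(z,g)$ a *solution on $C$* if $z\in C$, $g\in U(z)$, and $z$ minimizes $\langle g,\cdot\rangle$ over $C$. Such a pair exists, by Kakutani's theorem applied to $(z,g)\mapsto\arg\min_C\langle g,\cdot\rangle\times U(z)$ on $C\times B(0,1)$. If $F$ is continuous and $C=X$, then $z\in X_P^*$, since either $F(z)=0$ or $U(z)=\{u(z)\}$.

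## 2. A cutting plane-bisection algorithm

In this section, $F$ is an arbitrary quasimonotone mapping.¹ We first record that, for $y,z\in X$ and $g\in U(z)$,
$$t_y(z)<0\ \Rightarrow\ \langle g,y-z\rangle\le0. \tag{4}$$
To see this, take $s$ so small that $t_y<0$ on $B(z,s)$. By (1), every $w\in X\cap B(z,s)$ satisfies $\langle u(w),y-w\rangle\le0$, and hence $\langle u(w),y-z\rangle\le s$. The last inequality passes to $g$, and we let $s\to0$.

We say that $x^1,\dots,x^m$ are *nested* if $t_{x^i}(x^j)\ge0$ whenever $i<j$.

**Proposition 1.** *Let $C\subseteq X$ be compact and convex, and let $x^1,\dots,x^m\in C$ be nested. Then there is a solution $(z,g)$ on $C$ such that $t_{x^i}(z)\ge0$ for all $i$. In partic, if $F$ is continuous, the natural cuts at nested points of $X$ retain a point of $X_P^*$.*

**Proof:** Fix $\gamma>0$ and set
$$C_0=C,\qquad C_j=\{x\in C_{j-1}:t_{x^j}(x)\ge-\gamma\}.$$
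Nestedness gives $x^j\in C_j$. We claim that a solution $(z,g)$ on $C_j$ is also a solution on $C_{j-1}$.

If $t_{x^j}(z)>-\gamma$, the constraint that distinguishes $C_j$ from $C_{j-1}$ is inactive at $z$, and the claim follows by convexity. If $t_{x^j}(z)=-\gamma$, then (4) gives $\langle g,x^j\rangle\le\langle g,z\rangle$. Thus $x^j$ also minimizes $\langle g,\cdot\rangle$ over $C_j$. The constraint is inactive at $x^j$, since $t_{x^j}(x^j)=0$. Therefore the minima over $C_j$ and $C_{j-1}$ are equal, and the claim holds again.

Consequently, any solution on $C_m$ is a solution on $C$ that satisfies $t_{x^i}(z)\ge-\gamma$ for all $i$. Let $\gamma\to0$ and use the compactness of the graph of $U$. □

Nestedness cannot be omitted. In this sense the objection raised in [9] is correct: there need not be one solution that survives all natural cuts.

**Example 1.** Before scaling, let $X=[-2,2]^2$, $y^1=(1,0)$ and $a^1=(-1/2,1)$. Obtain $(y^2,a^2)$ and $(y^3,a^3)$ by rotating through $2\pi/3$ and $4\pi/3$, and let
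$$F(x)=\sum_{i=1}^3\max\{0,\ 1/25-\|x-y^i\|\}\,a^i .$$
With indices modulo 3, we have $\langle a^i,y^{i-1}-y^i\rangle=3/4-\sqrt3/2<-2\|a^i\|/25$. So the cut at any point of the $i$th disc retains the whole $(i-1)$th disc. Since $F$ has constant direction on each disc, it is quasimonotone. However, $\sum_i\langle a^i,x-y^i\rangle=3/2$ for every $x$. The cuts at $y^1,y^2,y^3$ thus have empty intersection, and $X_D^*=\emptyset$. □

The next proposition takes the place of the line search of [9], which requires continuity. It shows that a cut which retains $z$ for a strict reason also retains suitable points reached from $z$ by descent.

**Proposition 2.** *Let $y,z,q\in X$, $g\in U(z)$, $\tau\in(0,1)$ and $w=(1-\tau)q+\tau y$. If*
$$\langle g,w-z\rangle>0\qquad\text{and}\qquad\langle u(w),q-z\rangle<0,$$
*then $t_y(q)\ge0$.*

**Proof:** By (4), the first inequality implies $t_w(z)\ge0$. The second then gives
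$$t_w(q)=t_w(z)-\langle u(w),q-z\rangle>0.$$
Since $0=t_w(w)=(1-\tau)t_w(q)+\tau t_w(y)$, we get $t_w(y)<0$. By (1), $0\le t_y(w)=(1-\tau)t_y(q)$. □

For the rest of this section, we fix $\epsilon\in(0,1)$ and set
$$\delta=\epsilon/2,\qquad \rho=r_0\delta^5/16. \tag{5}$$

Suppose that a solution on $X_r$ is far from solving the problem on $X$. We show that all the cuts made in a slightly larger ball then retain a common point, with slack $\rho$.

**Proposition 3.** *Let $0\le r\le r'\le1$ with $r'^2-r^2\le\rho^2$, and let $(z,g)$ be a solution on $X_r$. Assume that some $v\in X$ satisfies*
$$\langle u(w),v-z\rangle\le-\delta\qquad\forall w\in X\cap B(z,\delta). \tag{6}$$
*Then there exists $q\in X$ with $F(q)\ne0$ such that $t_y(q)\ge\rho$ for every $y\in X_{r'}$ with $F(y)\neq0$.*

**Proof:** We first prove that
$$y\in X_{r'},\ \ \|y-z\|>\rho\quad\Rightarrow\quad\langle g,y-z\rangle\ge\frac\delta2\big(\|y-z\|^2-\rho^2\big). \tag{7}$$
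If $r=0$, there is no such $y$. If $r>0$, Slater's condition holds at the origin. So there is $\mu\ge0$ with $\mu(\|z\|-r)=0$ and
$$\langle g+\mu z,\,y-z\rangle\ge0\qquad\forall y\in X.$$
By (6), $\langle g,v-z\rangle\le-\delta$. Taking $y=v$ gives $\mu\ge\mu\langle z,v-z\rangle\ge\delta$, and therefore $\|z\|=r$. For $y\in X_{r'}$ we obtain
$$\langle g,y-z\rangle\ge\mu\langle z,z-y\rangle=\frac\mu2\big(\|y-z\|^2+r^2-\|y\|^2\big)\ge\frac\mu2\big(\|y-z\|^2-\rho^2\big),$$
which proves (7).

Now let $s=\delta^4/8$ and
$$V=(1-\delta/2)\,v+(\delta/2)\,B(0,r_0),\qquad Q=(1-s)z+sV.$$
Both sets are balls contained in $X$. The radius of $Q$ is $s\delta r_0/2=\rho$, and we take $q$ to be its center. Every point of $V$ lies within $\delta/2$ of $v$. Hence (6) yields
$$\|q'-z\|\le s,\qquad\langle u(w),q'-z\rangle\le-s\delta/2\qquad\forall q'\in Q,\ \forall w\in X\cap B(z,\delta). \tag{8}$$
Since $s\le\delta$, (6) also shows that $F(q)\ne0$. Let $y\in X_{r'}$ with $F(y)\ne0$.

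(i) Suppose that $\|y-z\|\le\delta$. Then $t_y(z)\ge-\rho$. This is trivial if $\|y-z\|\le\rho$, and otherwise it follows from (7) and (4). Using (8) with $w=y$, and $r_0\le1/2$, we get
$$t_y(q)=t_y(z)-\langle u(y),q-z\rangle\ge-\rho+s\delta/2\ge\rho .$$

(ii) Suppose that $\|y-z\|>\delta$. As $\rho^2\le\delta^2/2$, (7) gives $\langle g,y-z\rangle\ge\delta^3/4$. Take any $q'\in Q$, and set $\tau=\delta/2$ and $w=(1-\tau)q'+\tau y$. Then $\|w-z\|\le s+\tau\le\delta$, so that $\langle u(w),q'-z\rangle<0$ by (8). Moreover,
$$\langle g,w-z\rangle\ge\tau\delta^3/4-(1-\tau)s=\tau s>0.$$
Proposition 2 gives $t_y(q')\ge0$. This holds on the whole ball $Q$, and $\|u(y)\|=1$. Hence $t_y(q)\ge\rho$. □

A cutting plane run makes its localization set thin, but not necessarily short. The curvature of the ball gives a test for shortness.

**Proposition 4.** *Let $0<r\le1$ and $x^1,\dots,x^m\in X_r$, and set*
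$$Y=\{x\in X_r:\ t_{x^i}(x)\ge0,\ i=1,\dots,m\}. \tag{9}$$
*Assume that $Y$ contains no ball of radius $\rho^2/4$, and that some $q\in X$ satisfies $t_{x^i}(q)\ge\rho/2$ for all $i$. Then any two points of $Y$ are within $\delta$ of each other.*

**Proof:** Suppose that two points of $Y$ are more than $\delta$ apart. Their midpoint $\bar x\in Y$ satisfies $\|\bar x\|^2\le r^2-\delta^2/4$. Hence $\|\bar x\|\le r-\beta$, where $\beta=\delta^2/8$.

The ball $Q=(1-\rho/2)q+(\rho/2)B(0,r_0)$ lies in $X$ and within $\rho/2$ of $q$, so it satisfies all the cuts. The ball $(1-\beta)\bar x+\beta Q$ therefore lies in $X$ and satisfies all the cuts. It is also within $\beta$ of $\bar x$, and is thus contained in $Y$. Its radius is $\delta^2\rho r_0/16\ge\rho^2/4$, a contradiction. □

Our algorithms can be run with any of the usual centers. A *centering scheme* repeatedly proposes a point $x$ and receives a vector $a\ne0$, which defines the half-space $\{x':\langle a,x'-x\rangle\le0\}$. We need a quantitative form of the property used in [9].

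**Finite cut property:** Given a radius $\sigma\in(0,1/2]$, the scheme stops after at most $k(\sigma)$ proposals, whatever the answers. At that time, the intersection of $X$ with the half-spaces received contains no ball of radius $\sigma$.

For analytic centers, started from a cube containing $X$, this holds with $k(\sigma)$ polynomial in $n$ and $1/\sigma$ [4]. For Vaidya's volumetric centers [13], it holds with $k(\sigma)=O(n\log(n/\sigma))$, and the number of arithmetic operations is polynomial in $n$ and $\log(1/\sigma)$.

**CUTTING PLANE-BISECTION ALGORITHM**

**Step 0** (initialization)
Define $\rho$ by (5). Set $r_-=0$, $r_+=1$ and $p=0$.

**Step 1** (stopping criterion)
**If** $r_+-r_-\le\rho^2/2$, **then** STOP and return $p$.
**Else** set $r=(r_-+r_+)/2$ and $m=0$.

**Step 2** (nested cuts in $X_r$)
Run the centering scheme afresh with $\sigma=\rho^2/4$. Answer each proposal $x$ by the first rule that applies.

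- (a) If $x\notin X$, answer with the row of $A$ of a violated constraint.
- (b) If $\|x\|>r$, answer with $x$.
- (c) If $t_{x^i}(x)<0$ for some $i\le m$, answer with $u(x^i)$.
- (d) Evaluate $F(x)$. If $F(x)=0$, STOP and return $x$. Otherwise increase $m$ by one, set $x^m=x$, and answer with $u(x)$.

**Step 3** (bisection)
Find $q\in X$ that maximizes $\min_{i\le m}t_{x^i}(q)$ to within $\rho/2$.
**If** $\min_{i\le m}t_{x^i}(q)\ge\rho/2$, **then** set $r_-=r$ and $p=x^m$.
**Else** set $r_+=r$.
Go to Step 1. □

**Theorem 1.** *Let $F:X\to R^n$ be quasimonotone and let $\epsilon\in(0,1)$. The cutting plane-bisection algorithm returns an $\epsilon$-solution after at most*
$$\lceil\log_2(2/\rho^2)\rceil\;k(\rho^2/4)$$
*evaluations of $F$, where $\rho=r_0\epsilon^5/512$. With volumetric centers, this is*
$$O\Big(n\log^2\frac{n}{r_0\epsilon}\Big)$$
*evaluations, and the number of arithmetic operations is polynomial in $n$, the number of rows of $A$, and $\log(1/(r_0\epsilon))$.*

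**Proof:** There are at most $\lceil\log_2(2/\rho^2)\rceil$ bisections, which gives the bound on evaluations. Step 3 maximizes a 1-Lipschitz concave function over $X$ to within $\rho/2$. The ellipsoid method does this within the stated number of operations. A zero of $F$ is an $\epsilon$-solution, so we may assume that the algorithm stops in Step 1.

Consider one execution of Step 2. The points $x^1,\dots,x^m$ lie in $X_r$ and are nested. Every half-space given to the scheme contains the set $Y$ of (9). Therefore $Y$ contains no ball of radius $\rho^2/4$. As $\min\{r,r_0\}\ge\rho^2/4$, this forces $m\ge1$, and then $x^m\in Y$.

We claim that two properties hold whenever Step 1 is reached.

(A) There is a solution $(z,g)$ on $X_{r_-}$ with $\|z-p\|\le\delta$.

(B) No $q\in X$ with $F(q)\ne0$ satisfies $t_y(q)\ge\rho$ for all $y\in X_{r_+}$ with $F(y)\ne0$.

Initially, (A) holds because $X_0=\{0\}$, and (B) holds because we may take $y=q$. If Step 3 changes $r_-$, Proposition 1 gives a solution $(z,g)$ on $X_r$ with $z\in Y$, and Proposition 4 gives $\|z-x^m\|\le\delta$. So (A) is preserved. If Step 3 changes $r_+$, the maximum in that step is less than $\rho$. Since $F(x^i)\ne0$ for all $i$, (B) is preserved.

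At termination, $r_+^2-r_-^2\le2(r_+-r_-)\le\rho^2$. Suppose that $p$ is not an $\epsilon$-solution. By the minimax theorem applied to (2), there is $v\in X$ with
$$\langle u(w),v-p\rangle<-\epsilon\qquad\forall w\in X\cap B(p,\epsilon).$$
Take $(z,g)$ from (A). Since $\|z-p\|\le\delta=\epsilon/2$, we have $B(z,\delta)\subseteq B(p,\epsilon)$, and (6) holds. Proposition 3, with $r=r_-$ and $r'=r_+$, now contradicts (B). □

The algorithm uses only the directions of $F$, so no bound on $\|F\|$ is needed.²

## 3. An optimal algorithm for Lipschitz mappings

For Lipschitz mappings, bisection can be avoided. The algorithm of [9] evaluates the normal of each cut at a displaced point $y^i$. If it fails to find an approximate solution, the natural cuts at these points become inconsistent. The resulting certificate is called a strict expected variational inequality solution in [1]. We show that, for a continuous quasimonotone mapping, this certificate can be converted into an exact solution.

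The elimination in the next proof is a constructive form of the fact that semimonotone matrices are closed under transposition [3]. The last step of the proof is the argument used by Aussel and Hadjisavvas [2] to obtain local dual solutions.

**Proposition 5.** *Let $F$ be continuous and quasimonotone. Let $y^1,\dots,y^m\in X$ and $T_{ij}=t_{y^i}(y^j)$. Suppose we are given $\lambda\ge0$ such that every component of $\lambda^\top T$ is negative. Then a point of $X_P^*$ can be computed with $O(m^4+mn)$ arithmetic operations and no evaluation of $F$.*

**Proof:** Let $S$ be the support of $\lambda$ and $T_S$ the corresponding principal submatrix. Then $\lambda_S^\top T_S<0$ componentwise.

Suppose that $T_S$ is singular, or that $T_S^{-1}$ has a positive entry. Gaussian elimination then gives a vector $\xi$ that has a positive entry and satisfies $\xi^\top T_S\ge0$. In the first case we take a left null vector with a suitable sign, and in the second a row of $T_S^{-1}$. Replace $\lambda_S$ by
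$$\lambda_S-\theta\xi,\qquad\theta=\min\{\lambda_i/\xi_i:\xi_i>0\}.$$
The new vector is nonnegative and has smaller support. Its product with $T_S$ is still negative, so it is not zero. We restrict $S$ to the new support and repeat.

After fewer than $m$ reductions, $T_S$ is invertible and $T_S^{-1}\le0$ entrywise. The vector $-T_S^{-1}\mathbf 1$ is nonnegative and nonzero. Scale it to a probability vector $\pi$, and let $w=\sum_{j\in S}\pi_jy^j$. Then
$$t_{y^i}(w)=(T_S\pi)_i<0\qquad\forall i\in S.$$
These inequalities persist at all $x\in X$ near $w$. For such $x$, (1) gives $\langle F(x),x-y^i\rangle\ge0$ for $i\in S$. Averaging with the weights $\pi_i$ gives $\langle F(x),x-w\rangle\ge0$. For any $v\in X$, take $x=w+s(v-w)$, divide by $s$, and let $s\downarrow0$. We obtain $\langle F(w),v-w\rangle\ge0$. □

Let $L$ be a common bound on $\|F\|$ and on the Lipschitz constant of $F$, and let $0<\epsilon\le L$. Step 1 below is the iteration of [9] for the auxiliary mapping $\Gamma(y,x)=2L(y-x)$, with an arbitrary centering scheme.

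**CUTTING PLANE-ELIMINATION ALGORITHM**

**Step 0** (initialization)
Set $h=(\epsilon/(3L))^2$ and $m=0$.

**Step 1** (cutting planes)
Run the centering scheme with $\sigma=hr_0/2$. Answer each proposal $x$ by the first rule that applies.

- (a) If $x\notin X$, answer with the row of $A$ of a violated constraint.
- (b) If $g_P(x)\le\epsilon$, STOP and return $x$.
- (c) Increase $m$ by one and set $x^m=x$. Let $y^m$ be the projection of $x-F(x)/(2L)$ onto $X$, and answer with $F(y^m)$.

**Step 2** (elimination)
Form $T_{ij}=t_{y^i}(y^j)$. Find a probability vector $\lambda$ that minimizes $\max_j(\lambda^\top T)_j$ to within $h/2$. Return the point given by Proposition 5. □

**Theorem 2.** *Let $F$ be quasimonotone and $L$-Lipschitz on $X$, with $\|F\|\le L$, and let $0<\epsilon\le L$. The cutting plane-elimination algorithm returns a point $x$ with $g_P(x)\le\epsilon$ after at most $2k(hr_0/2)$ evaluations of $F$. If it reaches Step 2, the point returned lies in $X_P^*$. With volumetric centers, it uses*
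$$O\Big(n\log\frac{nL}{r_0\epsilon}\Big)$$
*evaluations. Apart from one projection and one linear program over $X$ per iteration, its arithmetic cost is then polynomial in $n$, the number of rows of $A$, and $\log(L/(r_0\epsilon))$.*

**Proof:** Write $x=x^i$ and $y=y^i$. The projection satisfies
$$\langle F(x),y-v\rangle\le2L\langle x-y,y-v\rangle\qquad\forall v\in X. \tag{10}$$
It follows that $\epsilon<g_P(x)\le3L\|x-y\|$. Taking $v=x$ in (10) and using Lipschitz continuity, we also get $\langle F(y),x-y\rangle\ge L\|x-y\|^2$. Thus $F(y^i)\ne0$ and, since $\|F\|\le L$,
$$\langle u(y^i),x^i-y^i\rangle\ge\|x^i-y^i\|^2>h. \tag{11}$$

Assume that Step 2 is reached, and suppose that some $z\in X$ satisfies $t_{y^i}(z)\ge-h/2$ for all $i$. The ball $(1-h/2)z+(h/2)B(0,r_0)$ lies in $X$ and within $h/2$ of $z$. By (11), each of its points $x'$ satisfies
$$\langle u(y^i),x^i-x'\rangle>h+t_{y^i}(x')\ge0 .$$
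This ball of radius $hr_0/2$ lies in every half-space given to the scheme, contrary to the finite cut property.

Hence $m\ge1$, and $\min_i(T\pi)_i<-h/2$ for every probability vector $\pi$. By the minimax theorem, the minimum in Step 2 is less than $-h/2$. The computed vector therefore satisfies $\lambda^\top T<0$, and Proposition 5 applies. Each proposal requires at most two evaluations, and the ellipsoid method finds $\lambda$ with a number of operations polynomial in $m$ and $\log(1/h)$. □

It remains to compare these bounds with what is possible. For completeness we prove a lower bound in our setting. It combines the resisting oracle of Nemirovsky and Yudin [11] with local smoothing in the manner of Guzmán and Nemirovski [7].

**Theorem 3.** *Let $X=[-a,a]^n$ with $a=1/(2\sqrt n)$, let $L>0$, and let $N\ge1$ be an integer. For every deterministic algorithm that makes fewer than $nN$ evaluations, there is a gradient $F$ of a convex function, $L$-Lipschitz and with $\|F\|\le L$, for which the output $x$ satisfies*
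$$g_P(x)\ge\frac{L}{2n^2}\,512^{-N}.$$

**Proof:** We work on $[-1,1]^n$ and rescale at the end. Count the output as a query, and add queries so that there are $N$ rounds $l=0,\dots,N-1$ of $n$ queries each. Set
$$h_l=8^{-l},\qquad \nu=8^{-N}/(6n),\qquad c_0=0,\qquad v_0=0.$$

At the start of round $l$, introduce the function
$$W_l(x)=v_l+h_l\big(\|x-c_l\|_\infty-h_l\big).$$
At the $i$th query $\bar x$ of this round, choose a coordinate $j$ that maximizes $|(\bar x-c_l)_j|$ among those not yet used in the round. Let $s_j\in\{-1,1\}$ be the sign of $(\bar x-c_l)_j$, and introduce
$$f_{l,i}(x)=v_l+h_l\big(s_j(x-c_l)_j-2i\nu\big).$$
At the end of the round, put $c_{l+1}=c_l-(h_l/2)(s_1,\dots,s_n)$ and $v_{l+1}=v_l-h_l^2/4$.

Each query is answered with the gradient of the Moreau envelope, with parameter $\nu$, of the maximum of the functions introduced so far. Let $f$ be the maximum of all the functions, and let $f_\nu$ be its envelope. All these maxima are convex and 1-Lipschitz, so their proximal points at $\bar x$ lie in $B(\bar x,\nu)$. To show that the answers agree with $\nabla f_\nu$, it thus suffices to check that later functions do not change the maximum on $B(\bar x,\nu)$.

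On this ball, the choice of $j$ gives $f_{l,i'}\le f_{l,i}$ for $i'>i$. We also have there
$$f_{l,i}\ge v_l-3n\nu h_l\ge v_l-h_l^2/16. \tag{12}$$
The functions of round $l$ are bounded above by $E_l(x)=v_l+h_l\|x-c_l\|_\infty$, and
$$E_{l+1}(x)\le v_l+h_l\big(\|x-c_l\|_\infty/8-3h_l/16\big)\le E_l(x).$$
So the middle expression bounds all functions of later rounds. It is at most $v_l-h_l^2/16$ when $\|x-c_l\|_\infty\le h_l$, and at most $W_l(x)$ otherwise. Together with (12), this proves that the answers are consistent.

By (12), every query satisfies
$$f_\nu(\bar x)\ge v_l-h_l^2/16\ge v_N+12\cdot64^{-N}.$$
On the other hand, $c_N\in[-1,1]^n$ and $\|c_N-c_{l+1}\|_\infty\le h_l/14$. The functions of round $l$ are at most $v_l-h_l^2/2$ at $c_{l+1}$, and hence at most $v_l-3h_l^2/7\le v_N$ at $c_N$. Thus $f_\nu(c_N)\le f(c_N)\le v_N$. By convexity,
$$\langle\nabla f_\nu(\bar x),\bar x-c_N\rangle\ge12\cdot64^{-N}.$$

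Finally, $\nabla f_\nu$ is $(1/\nu)$-Lipschitz and has norm at most 1. The mapping $F(x)=La\nu\,\nabla f_\nu(x/a)$ therefore has the required properties. Its gap at every rescaled query is at least $12La^2\nu\,64^{-N}=L\,512^{-N}/(2n^2)$. □

On this cube we may take $r_0=1/(2\sqrt n)$. For $\epsilon/L\le(20n)^{-3}$, Theorems 2 and 3 show that the deterministic evaluation complexity of Lipschitz quasimonotone problems is $\Theta(n\log(L/\epsilon))$, the same as for gradients of smooth convex functions.

For arbitrary quasimonotone mappings and $\epsilon\le(20n)^{-3}$, Theorems 1 and 3 and inequality (3) place the complexity of finding an $\epsilon$-solution between $\Omega(n\log(1/\epsilon))$ and $O(n\log^2(1/\epsilon))$. We do not know whether the second logarithm is needed.

## Notes

1. Every selection of a quasimonotone set-valued operator with nonempty values is quasimonotone. Theorem 1 therefore applies to such operators, given an oracle that returns one value at each point.
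2. The polyhedral form of $X$ is not essential either. Theorem 1 holds, with the same proof, for a convex body given by a separation oracle, with polynomially many calls to that oracle.
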